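# Pairwise, Linear or Semidefinite: The Worst-Case Price of Constraint Transformation in SINR-driven Spectrum Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spectrum authority usually replaces the SINR conditions by simpler constraints before it optimizes. We determine, up to lower-order factors, how much spectrum this must cost in the worst case under arbitrary signal propagation. We consider $K$ nodes with fixed powers, an SINR threshold, and many homogeneous bands.

Pairwise constraints turn out to be cheap. If bands may be subdivided after allocation, a randomly sampled conflict graph describes the achievable allocations of any network within a factor $O(\log^2K)$. On some networks, every conflict graph loses $\Omega((\log K/\log\log K)^2)$.

Linear constraints are exponentially more costly. For $3\le\gamma\le\sqrt K$, every network has a linear description with loss $\gamma$ and size $\exp(O(K\log\gamma/\gamma^2))$. Some networks require size $\frac14\exp(K/\gamma^{2+o(1)})$, even with auxiliary variables and semidefinite constraints, where $o(1)\to0$ as $\gamma\to\infty$. At polynomial size, the best worst-case loss is therefore $K^{1/2-o(1)}$. Both lower bounds are unconditional and hold with equal powers and symmetric pathloss.

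## 1. INTRODUCTION

Any system that distributes spectrum must first answer a modeling question: "which simple constraints can stand in for physical interference?" The traditional answer is a conflict graph. Cao, Yang, Zhou, Zhang and Zheng [1] object that a graph ignores the accumulation of interference. Their system, Optimus, instead imposes one linear constraint per node on the amounts of spectrum assigned. Under planar geometric propagation and linear powers, they bound its loss by $\min\{2^\alpha+1,10\}$, where $\alpha$ is the pathloss exponent.

Measured propagation is not geometric, and two of the three environments studied in [1] fall outside this guarantee. For arbitrary propagation, [1] shows that constant-factor approximation is NP-hard. That does not settle the modeling question. An authority can study a network once, at great expense, and reuse the resulting constraints in every later auction. It needs to know whether good constraints *exist*, and what form they should take.

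We answer this question for both kinds of constraints. The *loss* of a description is the factor by which achievable allocations must be scaled down to satisfy it.

- **Accumulation costs a squared logarithm.** Every network, symmetric or not, has a conflict graph with loss $O(\log^2K)$. Each edge is decided by a coin flip that depends only on its two endpoints (Theorem 1).
- **The exponent 2 is optimal.** On some networks every graph, however it is built, has loss $\Omega((\log K/\log\log K)^2)$ (Theorem 3).
- **Linearization costs a square root.** In the worst case, the logarithm of the number of linear constraints needed for loss $\gamma$ is $K/\gamma^2$ up to lower-order factors (Theorems 2 and 4). This covers the whole range from constant loss, which takes size $\exp(\Theta(K))$, to polynomial size, which loses $K^{1/2-o(1)}$.
- **Semidefinite constraints obey the same tradeoff.** The lower bound allows arbitrary auxiliary variables, arbitrary real coefficients, and unlimited time to choose them.

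Under arbitrary propagation, the comparison that motivates Optimus is thus reversed. Giving up accumulation loses a polylogarithmic factor, while insisting on a small linear program loses a polynomial one.

**Scope of the Results.** The lower bounds are worst-case statements, and they do not apply to the planar geometric setting of [1]. An independent set of our conflict graph need not satisfy the SINR conditions. Its band is split into $O(\log K)$ parts, and this split is counted in the loss. The graph need not be easy to optimize over. Theorem 2 asserts the existence of a linear program, not a fast way to find it.

## 2. PRELIMINARIES

We use the model of [1]. Node $i$ has signal strength $S_i$ and receives interference $I_{j,i}\ge0$ from node $j$. With threshold $\beta$ and noise $N$, it tolerates interference $I_i^{max}=S_i/\beta-N$, which we assume is positive. Put $a_{j,i}=I_{j,i}/I_i^{max}$ and $a_{i,i}=0$. Under arbitrary propagation, $a$ can be any nonnegative matrix with zero diagonal. We call the network *symmetric* if $a$ is symmetric. Such a network can be realized with equal powers and symmetric pathloss.

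**Definition 1.** A set $F$ of nodes is **successful** if it can share a band, that is,

$$\sum_{j\in F}a_{j,i}\le1\quad\text{for all }i\in F.\tag{1}$$

The **achievable region** $\mathcal C$ is the convex hull of the indicator vectors $\mathbf 1_F$ of the successful sets.

If a successful allocation of $M$ bands gives $V_i$ bands to node $i$, then $\mathbf V/M\in\mathcal C$. Conversely, every $v\in\mathcal C$ is a mixture of at most $K+1$ successful sets, so some allocation has $V_i\ge Mv_i-K-1$ for all $i$. Thus $\mathcal C$ describes the regime $M\gg1$ of [1].

**Definition 2.** A **constraint transformation** with **loss** $\gamma$ is a set $\mathcal P$ with $\mathcal P\subseteq\mathcal C\subseteq\gamma\mathcal P$.

Optimizing over $\mathcal P$ then approximates utilization, max-min fairness, and revenue from per-unit bids within a factor $\gamma$. Loss $\gamma$ implies loss $\gamma'$ for every $\gamma'\ge\gamma$.

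**Definition 3.** For a graph $G$ on the $K$ nodes, let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of its independent sets. A transformation is **pairwise** if $\mathcal P=\mathrm{STAB}(G)/c$ for some $G$ and some $c>0$.

This amounts to running the graph model with $M/c$ bands.

**Definition 4.** A transformation is **semidefinite of size $R$** if

$$\mathcal P=\{v:\ X(v,u)\succeq0\text{ for some }u\},$$

where $u$ is a real vector of any length and $X$ is an affine map into the symmetric $R\times R$ matrices. It is **linear** if $X$ is diagonal, so that it consists of $R$ linear inequalities.

Optimus is the linear transformation given by $v\ge0$ and $v_i+\sum_j\min\{1,a_{j,i}\}\,v_j\le1$ for all $i$.

We use one tail bound repeatedly. If $Z$ is a sum of independent indicators and $\mathbb EZ\le\mu$, then $\mathbb Ee^Z\le e^{(e-1)\mu}$, and so

$$\Pr[Z\ge3\mu]\le e^{-\mu}.\tag{2}$$

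## 3. A CASE FOR COMPARING TRANSFORMATIONS

Two examples show that neither kind of constraint is always the better one.

In the first, a hub interferes strongly with $K-1$ leaves that do not interfere with each other. A graph describes this network exactly. Optimus loses a factor $K-1$, because the constraint of the hub restricts the leaves even when the hub is silent. A different linear program repairs this, so a lower bound must rule out every possible repair.

In the second, $a_{j,i}=1/(\ell-1)$ for all $i\ne j$, where $2\le\ell<K$. The successful sets are those with at most $\ell$ nodes, and the constraints $0\le v_i\le1$ and $\sum_iv_i\le\ell$ are exact. No graph is exact, since every pair of nodes is compatible.

The second example suggests how to build a good graph. It must separate some compatible pairs, and the number of separated pairs inside a set should track the total interference inside that set. Random sampling achieves this for all sets at once.

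## 4. TWO TRANSFORMATIONS

### 4.1 The Sampled Conflict Graph

Let $\lambda=6\ln K$. Join each pair $\{i,j\}$ independently with probability

$$\min\{1,\ \lambda(a_{i,j}+a_{j,i})\}.$$

**Theorem 1.** *For any network with $K\ge2$ nodes, the sampled graph $G$ has the following properties with probability at least $1-2/K^2$.*

1. *Every independent set splits into at most $c_1=\lfloor\log_2K\rfloor+1$ successful sets.*
2. *Every successful set splits into at most $c_2=\lceil36\ln K\rceil$ independent sets.*

*Both splits take polynomial time, and $\mathrm{STAB}(G)/c_1$ is a pairwise transformation with loss $c_1c_2=O(\log^2K)$.*

PROOF. Write $a(U)=\sum_{i,j\in U}a_{j,i}$. A set $U$ with $a(U)>|U|/2$ is independent with probability at most $e^{-\lambda a(U)}\le K^{-3|U|}$. A successful set $U$ has $a(U)\le|U|$, so by (2) it spans at least $3\lambda|U|$ edges with probability at most $K^{-6|U|}$. Over all nonempty $U$, these probabilities sum to at most

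$$(1+K^{-3})^K+(1+K^{-6})^K-2\le2/K^2.$$

Assume that none of these events occurs.

If $U$ is independent and nonempty, then $a(U)\le|U|/2$. Hence fewer than half of its nodes receive interference above 1 from $U$. The other nodes form a successful set. Removing them and repeating proves the first property.

Every nonempty subset of a successful set is successful, so it induces a graph of average degree below $6\lambda$. Repeatedly deleting a node of minimum degree, and then coloring greedily in reverse order, proves the second property.

The two properties give $\mathrm{STAB}(G)\subseteq c_1\mathcal C$ and $\mathcal C\subseteq c_2\,\mathrm{STAB}(G)$. $\square$

Theorem 1 also covers outage requirements under independent Rayleigh fading. There, node $i\in F$ meets its threshold with probability $e^{-\beta N/S_i}\prod_{j\in F\setminus\{i\}}(1+\beta I_{j,i}/S_i)^{-1}$ (see [21]). After taking logarithms, a lower limit on this probability has the form (1), provided that each node exceeds the limit when it transmits alone.

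### 4.2 The Linear Constraints

The next construction uses the idea of Feige and Jozeph [9] that underlies the $O(\sqrt K)$ bound for graphs in [10]. We add an enumeration of small sets.

**Theorem 2.** *For $2\le\gamma\le\sqrt K$, every network has a linear transformation with loss $\gamma$ and size $\exp(O(K\log\gamma/\gamma^2))$.*

PROOF. Let $k=\lfloor\gamma/2\rfloor$ and $g=\lceil K/k^2\rceil$. Remove disjoint successful sets with more than $K/k$ nodes for as long as possible. Fewer than $k$ sets are removed. Let $\mathcal F$ consist of these sets and all successful sets with at most $g$ nodes. Define $\mathcal P$ by

$$0\le v\le\sum_{F\in\mathcal F}u_F\mathbf 1_F,\qquad u\ge0,\qquad\sum_{F\in\mathcal F}u_F\le1.$$

Subsets of successful sets are successful, so $\mathcal P\subseteq\mathcal C$.

Any successful set has at most $K/k$ nodes outside the removed sets, and these nodes split into $k$ sets of size at most $g$. It is therefore covered by at most $2k\le\gamma$ members of $\mathcal F$, which gives $\mathcal C\subseteq\gamma\mathcal P$. The number of inequalities is at most $(eK/g)^g+k+2K+1$, which is within the stated bound. $\square$

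## 5. PERFORMANCE BOUNDS

We now show that both transformations are close to the best of their kind.

### 5.1 Pairwise Constraints

**Theorem 3.** *For every sufficiently large $K$, there is a symmetric $K$-node network on which every pairwise transformation has loss $\Omega((\log K/\log\log K)^2)$.*

PROOF. Let $\ell=\lceil\ln^2K\rceil$. The network has two parts, and each forces one of the two factors in Theorem 1. There is no interference between the parts, and leftover nodes are isolated.

The first part has $\lfloor K/2\rfloor$ nodes, with $a_{j,i}=1/(\ell-1)$ for all distinct $i,j$.

For the second part, let $q$ be the least power of two with $q\ge\ell^{10}$. Put $t=\lfloor\ln(K/2)/(2\ln q)\rfloor$, so that $t\le\ell$. The nodes are the $n=q^{2t}$ vectors in $\mathbb F_q^{2t}$. Define

$$B_j(u)=\{v:\ v_i=u_i\text{ for all }i>2j\}\qquad(0\le j\le t),$$

$$Y_j(u)=\{v\in B_j(u):\ \phi_{v,j}(u_{2j-1})=u_{2j}\}\qquad(1\le j\le t),$$

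where $\phi_{v,j}(x)=\sum_{i\le2j}v_ix^{i-1}$. Each set $Y_j(u)$ has $q^{2j-1}$ nodes, and each $v$ lies in $Y_j(u)$ for exactly $q^{2j-1}$ nodes $u$. For $u\ne v$, set

$$a_{u,v}=\sum_{j=1}^t\frac{\ell^2}{q^{2j-1}}\Big(\mathbf 1[v\in Y_j(u)]+\mathbf 1[u\in Y_j(v)]\Big).$$

The total interference at any node of this part is at most $2t\ell^2\le2\ell^3$.

Suppose that $\mathrm{STAB}(G)/c_1$ has loss $c_1c_2$. Then

$$\mathrm{STAB}(G)\subseteq c_1\mathcal C,\qquad\mathcal C\subseteq c_2\,\mathrm{STAB}(G).\tag{3}$$

Single nodes show that $c_1,c_2\ge1$. We may thus assume $c_1,c_2<\ell$, since otherwise we are done. By (3), every successful set $F$ contains an independent set with at least $|F|/c_2$ nodes.

**The first part makes $c_2$ large.** Its successful sets are those with at most $\ell$ nodes. By (3), its independent sets have fewer than $\ell^2$ nodes and its cliques have at most $c_2$ nodes. A graph with independence number $s$ and clique number $s'$ has fewer than $\binom{s+s'}{s'}$ nodes [22]. Hence $\lfloor K/2\rfloor\le(2\ell^2)^{c_2}$, and $c_2=\Omega(\log K/\log\log K)$.

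**The second part makes $c_1$ large.** We use two lemmas, whose proofs are in the Appendix.

**Lemma 1.** *The second part contains a set $U$ with $|U|\ge n/(12\ell)$ such that $G[U]$ has maximum degree below $\ell^6$.*

**Lemma 2.** *There are a node $o$, a set $J\subseteq\{1,\dots,t\}$ with $|J|\ge t/2$, and sets $A_j\subseteq Y_j(o)\setminus B_{j-1}(o)$ for $j\in J$, such that $|A_j|\ge q^{2j-1}/\ell^2$ and $A=\bigcup_{j\in J}A_j$ is independent in $G$.*

For $i<j$ we have $A_i\subseteq B_{j-1}(o)$. So the sets $A_j$ are disjoint, and every $u\in A_i$ has $Y_j(u)=Y_j(o)$. It follows that $a_{v,u}\ge1/|A_j|$ for $u\in A_i$ and $v\in A_j$.

Give each node of $A_j$ the price $1/|A_j|$, and give all other nodes price 0. Let $F$ be a successful set that meets $A$, and let $i$ be the least index with $F\cap A_i\neq\emptyset$. The set $F\cap A_i$ has price at most 1. Condition (1) at one of its nodes shows that the rest of $F$ has price at most 1. Thus every point of $\mathcal C$ has price at most 2, while $A$ has price $|J|$. By (3),

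$$c_1\ge t/4=\Omega(\log K/\log\log K).$$

Multiplying the two bounds proves the theorem. $\square$

### 5.2 Linear and Semidefinite Constraints

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\psi(\gamma)=\exp(C\sqrt{\ln\gamma\,\ln\ln\gamma})$. For all $K$ and all $\gamma\ge3$, there is a symmetric $K$-node network on which every semidefinite transformation with loss $\gamma$ has size*

$$R\ \ge\ \frac14\exp\!\Big(\frac{K}{\gamma^2\,\psi(\gamma)}\Big).$$

PROOF. We build a network with many large successful sets, none of which earns much from a random pattern of bids. We then show that a small transformation containing scaled copies of these sets must also contain a point that earns too much to be achievable.

By enlarging $C$, we may assume that $\gamma$ exceeds any fixed constant. Let $q$ be the least power of two with $q\ge\ln\gamma$, and set

$$h=\lceil\log_q\gamma\rceil+3,\qquad r=\lceil\sqrt h\rceil+2,\qquad k=h+2r,\qquad Q=q^h.$$

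For large $\gamma$ and $C$ we have $k\le q$, $\ \gamma q^3\le Q<\gamma q^4$, and $3q^{3r+12}\le\psi(\gamma)$. Let $d=\lfloor K/(\gamma^2q^{3r+12})\rfloor$. It suffices to prove

$$8R^2>2^d.\tag{4}$$

This is trivial for $d=0$, so assume $d\ge1$.

**The network.** Take $k$ groups of $n_0=12kq^rd$ variables over $\mathbb F_q$, and let $n=kn_0$. Take $m=qQn$ tuples $\tau_1,\dots,\tau_m$, each containing one variable from every group. Let $H$ be an $h\times k$ Vandermonde matrix over $\mathbb F_q$, so that any $h$ of its columns are linearly independent. An assignment $x\in\mathbb F_q^n$ gives tuple $i$ the symbol $z_i(x)=Hx_{\tau_i}$, which takes one of $Q$ values.

**Lemma 3.** *The tuples can be chosen so that, for uniform $x$, any $4d$ of the symbols $z_i(x)$ are independent and uniform.*

The proof is in the Appendix. Fix such tuples.

Create a node $(i,y)$ for each tuple $i$ and each assignment $y\in\mathbb F_q^k$ to its variables. Two nodes *conflict* if they give different values to a common variable. Set $a=2$ on conflicting pairs and $a=0$ on all other pairs. The number of nodes is

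$$mq^k=12k^2q^{3r+1}Q^2d\le\gamma^2q^{3r+12}d\le K,$$

and we add isolated nodes to reach $K$. Each set $F(x)=\{(i,x_{\tau_i}):i\le m\}$ is successful. Apart from isolated nodes, every successful set lies in some $F(x)$.

**The bids.** Let $\Omega=(\mathbb F_q^h)^m$. For $b\in\Omega$, let node $(i,y)$ bid 1 if $Hy=b_i$, and let all other nodes bid 0. Write $\mathrm{rev}_b(v)$ for the resulting linear revenue.

For fixed $x$ and uniform $b$, the revenue of $F(x)$ is binomial with mean $m/Q=qn$. By (2) and a union bound over $x$, the inequality

$$\max_{v\in\mathcal C}\mathrm{rev}_b(v)\le3m/Q\tag{5}$$

fails with probability at most $(qe^{-q})^n<1/2$.

**A signed mixture.** Choose a real orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{Q-1}$ for the functions of one uniform symbol. For $\sigma\in\{0,\dots,Q-1\}^m$, put $\chi_\sigma(z)=\prod_i\chi_{\sigma_i}(z_i)$, and let $|\sigma|$ count the nonzero entries of $\sigma$. Define

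$$\kappa_b(x)=\sum_{|\sigma|\le2d}\rho^{|\sigma|}\chi_\sigma(b)\chi_\sigma(z(x)),\qquad\rho=\frac1{2w^4\log_2(emQ/d)},\tag{6}$$

where $w$ is an absolute constant fixed in the Appendix. By Lemma 3, the next two expectations can be computed as if $z(x)$ were uniform on $\Omega$:

$$\mathbb E_x\kappa_b(x)=1,\qquad\mathbb E_x\big[\kappa_b(x)\mathbf 1[z_i(x)=b_i]\big]=\rho+\frac{1-\rho}Q\ge\rho.\tag{7}$$

The weights $\kappa_b(x)$ can be negative. The main lemma, also proved in the Appendix, says that a small matrix inequality rarely detects this.

**Lemma 4.** *Let $X_x$ be any positive semidefinite $R\times R$ matrices, indexed by the assignments $x$. There is a convex combination $X^*$ of them such that*

$$\Pr_b\big[X^*+\mathbb E_x\kappa_b(x)X_x\not\succeq0\big]\le4R^22^{-d}.$$

Now let $\mathcal P$ have loss $\gamma$ and size $R$, and suppose that (4) fails. Each point $v_x=\mathbf 1_{F(x)}/\gamma$ lies in $\mathcal P$, so there is a vector $u_x$ with $X_x=X(v_x,u_x)\succeq0$. Apply Lemma 4, and let $(v^*,u^*)$ be the convex combination of the pairs $(v_x,u_x)$ that gives $X^*$.

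The probability in Lemma 4 is at most $1/2$. So some $b$ satisfies both (5) and $X^*+\mathbb E_x\kappa_b(x)X_x\succeq0$. For this $b$, put

$$(v,u)=\tfrac12(v^*,u^*)+\tfrac12\mathbb E_x\big[\kappa_b(x)(v_x,u_x)\big].$$

By (7) this is an affine combination. Hence $X(v,u)\succeq0$, and $v\in\mathcal P\subseteq\mathcal C$. Also by (7), $\mathrm{rev}_b(v)\ge\rho m/(2\gamma)$. Comparing with (5) gives $\rho Q\le6\gamma$.

On the other hand, $emQ/d=12ek^2q^{r+1}Q^2\le q^{2k}$, so $\log_2(emQ/d)\le q^2$. Therefore $\rho Q\ge\gamma q/(2w^4)$, which exceeds $6\gamma$ for large $\gamma$. This contradiction proves (4). $\square$

Theorems 2 and 4 give the following worst-case tradeoff, for linear and semidefinite transformations alike.

| Loss | Size |
|---|---|
| Any constant $\gamma\ge3$ | $\exp(\Theta(K))$ |
| $K^{1/2-\varepsilon}$, for fixed $0<\varepsilon<1/2$ | $\exp(K^{2\varepsilon\pm o(1)})$ |
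| $\sqrt K/(\sqrt{\psi(K)}\,\ln K)$ | Superpolynomial |
| $\sqrt K$ | Polynomial |

**Metric Signal Propagation.** The proof of the bound $2^\alpha+1$ in [1, Lemma 4, Step 1] needs only the triangle inequality. It therefore applies to point nodes with equal powers and equal signal strengths in any metric space. In that setting, its growth with $\alpha$ is essentially optimal.

**Corollary 1.** *Fix $0<\varepsilon<1$. For every sufficiently large $\alpha$, there is such a metric network, with at most $4^\alpha$ nodes, on which every semidefinite transformation with loss $2^{(1-\varepsilon)\alpha}$ has size at least $\exp(2^{\varepsilon\alpha/2})$.*

PROOF. Use the network above without isolated nodes, with $\gamma=2^{(1-\varepsilon)\alpha}$ and $d=\lfloor2^{\alpha-1}/(\gamma q^{r+8})\rfloor$. Then $m\le2^{\alpha-1}$ and $mq^k\le4^\alpha$. Place conflicting nodes at distance 1 and all other pairs at distance 2, and let $a=2/\mathrm{dist}^\alpha$. A conflict-free set has at most $m$ nodes, so the successful sets are unchanged. Now apply (4), with $d=2^{\varepsilon\alpha-o(\alpha)}$. $\square$

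## 6. RELATED WORK

Three lines of research are closest to this paper.

First, several works simplify the SINR conditions by convex constraints. Besides Optimus [1], these include its adaptation to secondary access [8] and the linear programs of Halldórsson and Mitra [6]. The latter authors also study a semidefinite relaxation for arbitrary gain matrices [7]. These works analyze particular programs, whereas Theorem 4 applies to every transformation of the form in Definition 4.

Second, others derive conflict graphs from the physical model, as Yang, Cao and Zheng do in [2]. Halldórsson and Tonoyan [3] determine the price of their class of graph formulations under geometric propagation with power control. It is $\Theta(\log^*\Delta)$, where $\Delta$ is the ratio of the longest to the shortest link length. They treat variable rates in [4]. Their independent sets are feasible without splitting, but their guarantees rely on geometry. Theorem 1 needs no geometry, and Theorem 3 places no restriction on how the graph is chosen. Hoefer, Kesselheim and Vöcking [5] model accumulation with edge-weighted graphs, and the halving step in Theorem 1 follows their conflict resolution. Lemma 1 uses the container method of Kleitman and Winston [17].

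Third, Theorem 4 belongs to the theory of extended formulations, since its hard region is the stable set polytope of one fixed graph. For programs that may depend on the graph, Bazzi, Fiorini, Pokutta and Svensson [10] rule out constant loss at polynomial size, and they derive the $O(\sqrt K)$ upper bound from [9]. Lee, Raghavendra and Steurer [11] proved the first superpolynomial semidefinite lower bounds for explicit polytopes.

Recent preprints obtain exponential semidefinite bounds for matching [12] and for constraint satisfaction [13]. The preprint [14] obtains exponential bounds for linear and semidefinite formulations, including approximate ones, from bounded independence. We claim neither exponential semidefinite lower bounds as such nor the use of bounded independence. Our proof uses no result of [12–14], but we have not compared it with them in full, and Section 5.2 may overlap with them, particularly with [14]. Its purpose is to match the upper bound across the whole range of losses.

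The network in Theorem 4 combines the consistency graph of [15] with code-based constraints in the style of Tulsiani [16]. The rescaling in Lemma 4 is related to [19]. The induction in Lemma 5, which enlarges the matrices at each coordinate, resembles that of [20].

## 7. CONCLUSION AND FUTURE WORK

For fixed powers, threshold SINR and arbitrary propagation, we have determined the worst-case price of the two standard simplifications of interference up to lower-order factors. Conflict graphs with band splitting lose $(\log K)^{2-o(1)}$. Linear and semidefinite programs of polynomial size lose $K^{1/2-o(1)}$. A substantially better guarantee for an Optimus-like method must therefore use some structure of the measured environment.

Two gaps remain: a factor $(\log\log K)^2$ for graphs, and a factor $\psi(\gamma)\log\gamma$ in the exponent of the size. It also remains to identify measurable properties of real propagation that exclude the networks of Theorem 4.

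## APPENDIX

### Proof of Lemma 1

All limits are as $K\to\infty$. Put $f=\ell^{-4}$ and $s=fn/\ell$. Since $n\ge K/(2q^2)$, we have $s\to\infty$.

Let $F$ contain each node of the second part independently with probability $f$. By Markov's inequality, the expected number of nodes of $F$ that receive interference above 1 from $F$ is at most $fn\cdot2\ell^3f=2fn/\ell$. So with probability tending to 1, deleting these nodes leaves a successful set with at least $fn/2$ nodes. In that case $F$ contains an independent set with at least $s/2$ nodes, because $c_2<\ell$.

Fix an ordering of the nodes. Given an independent set $I$, start with $T=\emptyset$ and with $U$ equal to the whole second part. While $G[U]$ has a node of degree at least $\ell^6$, remove the first such node $v$ from $U$. If $v\in I$, also add $v$ to $T$ and remove its neighbors from $U$.

When this procedure stops:

- $G[U]$ has maximum degree below $\ell^6$;
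- $|T|\le n/\ell^6=s/\ell$;
- $I\subseteq T\cup U$ and $T\cap U=\emptyset$;
- $U=U(T)$ is determined by $T$, because running the procedure with $T$ in place of $I$ makes the same choices.

Suppose that every resulting set $U(T)$ has fewer than $n/(12\ell)$ nodes. If $F$ contains an independent set with at least $s/2$ nodes, then some $T$ satisfies $T\subseteq F$ and $|F\cap U(T)|\ge s/4$. For fixed $T$ these two events are independent, and by (2) the second has probability at most $e^{-s/12}$. The total probability is at most

$$e^{-s/12}\sum_{j\le s/\ell}\frac{(fn)^j}{j!}\le e^{-s/12}(e\ell^2)^{s/\ell}\to0.$$

This is a contradiction, so some $U(T)$ has the required size. $\square$

### Proof of Lemma 2

Take $U$ from Lemma 1, and let $\mu=|U|/n\ge1/(12\ell)$. For a node $o$, let $\mu_j$ and $\nu_j$ be the densities of $U$ in $B_j(o)$ and $Y_j(o)$, respectively.

Call a node $v\in U\cap Y_j(o)$ *blocked* if it lies in $B_{j-1}(o)$ or has a neighbor in $U\cap(B_{j-1}(o)\cup Y_j(o))$. Let $\delta_j$ be the fraction of $Y_j(o)$ that is blocked, and let $A_j$ consist of the unblocked nodes of $U\cap Y_j(o)$. Then

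$$|A_j|=(\nu_j-\delta_j)\,q^{2j-1}.$$

Since $A_i\subseteq U\cap B_{j-1}(o)$ for $i<j$, the union of all the $A_j$ is independent. It remains to choose $o$ so that many of them are large. We first let $o$ be uniform on $\mathbb F_q^{2t}$.

**Step 1: $\nu_j$ is close to $\mu_j$.** Fix $B_j(o)$. Its nodes correspond to the polynomials $\phi$ of degree below $2j$. For uniform $\phi$, the values $\phi(x)$, $x\in\mathbb F_q$, are uniform and pairwise independent. Hence the $q$ functions $\mathbb E[\mathbf 1_U\mid\phi(x)]-\mu_j$ are projections of $\mathbf 1_U$ onto mutually orthogonal subspaces, and their squared norms sum to at most 1. Since $(o_{2j-1},o_{2j})$ is uniform,

$$\mathbb E(\nu_j-\mu_j)^2\le1/q.$$

**Step 2: few nodes are blocked.** Choose $v$ uniformly from $Y_j(o)$. Given $v$, the coordinate $x=o_{2j-1}$ is uniform. So any fixed node lies in $B_{j-1}(o)$ with probability at most $1/q$.

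A fixed node $u\ne v$ lies in $Y_j(o)$ only if $u\in B_j(v)$ and $\phi_{u,j}(x)=\phi_{v,j}(x)$. These polynomials are then distinct, so this has probability at most $(2j-1)/q$. A node $v\in U$ has fewer than $\ell^6$ neighbors in $U$, and therefore

$$\mathbb E\,\delta_j\le(1+2t\ell^6)/q\le3\ell^7/q.$$

**Step 3: choosing $o$.** Now let $o$ be uniform on $U$. This multiplies the expectation of a nonnegative quantity by at most $12\ell$. As $q\ge\ell^{10}$, we get

$$\mathbb E\big[|\nu_j-\mu_j|+\delta_j\big]\le48/\ell^2.$$

For large $K$, this quantity exceeds $\mu/8$ with probability at most $1/4$. Also $\Pr[\mu_j<\mu/4]\le1/4$, because the blocks in which $U$ has density below $\mu/4$ hold at most a quarter of $U$.

So for each $j$, with probability at least $1/2$, we have $\nu_j-\delta_j\ge\mu/8\ge\ell^{-2}$. Some $o$ satisfies this for at least $t/2$ indices $j$, and these indices form $J$. $\square$

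### Proof of Lemma 3

Choose all entries of all tuples independently and uniformly from their groups. Call a set of $s\le4d$ tuples *bad* if each of them has more than $2r$ variables that also occur in another tuple of the set.

In a bad set, at least $rs$ of the $ks$ choices repeat an earlier choice. Each choice does so with conditional probability at most $s/n_0$. Since $eks/n_0\le q^{-r}$ and $r(r-1)\ge h+5$, the probability that some set of size $s$ is bad is at most

$$\binom ms\binom{ks}{rs}\Big(\frac s{n_0}\Big)^{rs}\le\Big[\frac{e^2km}{n_0}\Big(\frac{eks}{n_0}\Big)^{r-1}\Big]^s\le\big[e^2q^{h+3-r(r-1)}\big]^s\le\Big(\frac{e^2}{q^2}\Big)^s.$$

These bounds sum to less than 1, so some choice of tuples has no bad set.

Then in any set of at most $4d$ tuples, some tuple $i$ has at least $k-2r=h$ variables that the others do not use. The corresponding columns of $H$ span $\mathbb F_q^h$. Thus $z_i(x)$ is uniform given all the other variables, and so it is independent of the other symbols in the set. Remove tuple $i$ and continue by induction. $\square$

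### Proof of Lemma 4

Write a matrix-valued function on $\Omega$ as $f=\sum_\sigma\hat f(\sigma)\chi_\sigma$. Let $f^{\le d}$ and $f^{>d}$ be its parts with $|\sigma|\le d$ and $|\sigma|>d$, and say that $f$ has degree at most $d$ if $f=f^{\le d}$. Put $\|f\|_s=(\mathbb E\|f\|_F^s)^{1/s}$, using the Frobenius norm and the uniform measure.

The noise operator $T_\rho$ multiplies $\hat f(\sigma)$ by $\rho^{|\sigma|}$. Equivalently, it averages $f$ after resampling each coordinate with probability $1-\rho$.

We first show that a smoothed positive semidefinite function has a factorization whose high-degree coefficients are small.

**Lemma 5.** *Let $1<p\le2$, $w\ge1$ and $0\le\rho\le(p-1)/(2w^4)$. Let $\Lambda$ map $\Omega$ to positive semidefinite matrices of any fixed order. There is a function $\Phi$, whose values are possibly rectangular matrices, such that $\Phi\Phi^{\mathsf T}=T_\rho\Lambda$ and*

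$$\operatorname{tr}\big[(ZZ^{\mathsf T})^p\big]\le\mathbb E\operatorname{tr}\Lambda^p,$$

*where $Z$ is obtained by stacking the blocks $w^{|\sigma|}\hat\Phi(\sigma)$ vertically.*

PROOF. We use induction on the number $m$ of coordinates, for all matrix orders at once.

**Step 1: one coordinate.** Let $A=\mathbb E\Lambda$ and $D=T_\rho\Lambda=(1-\rho)A+\rho\Lambda$. Take $\Phi=D^{1/2}$, and put

$$B=\sum_{\sigma\ne0}\hat\Phi(\sigma)^2=\mathbb E(\Phi-\mathbb E\Phi)^2.$$

Then $0\preceq B\preceq A$, and the matrix $A'=Z^{\mathsf T}Z=A+(w^2-1)B$ satisfies $A'\preceq w^2A$. The map $X\mapsto\operatorname{tr}X^p$ is convex, and $X\mapsto X^{p-1}$ is operator monotone. Therefore

$$\operatorname{tr}A'^p-\operatorname{tr}A^p\le p(w^2-1)\operatorname{tr}(A'^{p-1}B)\le2w^4\operatorname{tr}(A^{p-1}B).\tag{8}$$

Next, for all real $x,y\ge0$,

$$(p-1)\,y^{p-1}(\sqrt x-\sqrt y)^2\le x^p-y^p-p\,y^{p-1}(x-y).\tag{9}$$

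By homogeneity and continuity, it suffices to check this for $y=1$ and $x>0$. There it follows from $x^p\ge x+(p-1)x\ln x$ and $x\ln x\ge2x-2\sqrt x$.

Apply (9) to each eigenvalue $x$ of $D(z)$ and each eigenvalue $y$ of $A$. Weight it by the squared inner product of the corresponding vectors in orthonormal eigenbases, and sum. This gives

$$(p-1)\operatorname{tr}\big[A^{p-1}(\Phi-A^{1/2})^2\big]\le\operatorname{tr}D^p-\operatorname{tr}A^p-p\operatorname{tr}\big[A^{p-1}(D-A)\big].$$

Take expectations, using $\mathbb ED=A$ and $B\preceq\mathbb E(\Phi-A^{1/2})^2$. Together with convexity, this yields

$$(p-1)\operatorname{tr}(A^{p-1}B)\le\mathbb E\operatorname{tr}D^p-\operatorname{tr}A^p\le\rho\big(\mathbb E\operatorname{tr}\Lambda^p-\operatorname{tr}A^p\big).$$

The last bracket is nonnegative. Substituting into (8) gives $\operatorname{tr}A'^p\le\mathbb E\operatorname{tr}\Lambda^p$. This is the claim, since $ZZ^{\mathsf T}$ and $A'$ have the same nonzero eigenvalues.

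**Step 2: more coordinates.** Write $z=(z',z_m)$. For each $z'$, apply Step 1 to $\Lambda(z',\cdot)$. Call the resulting stack $Z_1(z')$, and put $\Gamma(z')=Z_1(z')Z_1(z')^{\mathsf T}$. Then $\mathbb E\operatorname{tr}\Gamma^p\le\mathbb E\operatorname{tr}\Lambda^p$.

Let $L(z_m)$ be the block row $(I,\ w^{-1}\chi_1(z_m)I,\ \dots,\ w^{-1}\chi_{Q-1}(z_m)I)$. Applying noise to the last coordinate of $\Lambda$ gives $L(z_m)\Gamma(z')L(z_m)^{\mathsf T}$.

The induction hypothesis for $\Gamma$ provides $\Phi'$ with $\Phi'\Phi'^{\mathsf T}=T_\rho\Gamma$. Set $\Phi(z)=L(z_m)\Phi'(z')$. By linearity, $\Phi\Phi^{\mathsf T}=T_\rho\Lambda$. The stacks of $\Phi$ and $\Phi'$ differ only in the order of their rows, so the trace bound carries over. $\square$

We also need Bourgain's projection inequality [18, Section 10.4]. It states that there is an absolute constant $C_0\ge1$ such that

$$\|f^{\le d}\|_6\le C_0^d\|f\|_6\tag{10}$$

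for all $d\ge1$ and every real function $f$ on a finite product probability space. It extends to matrix-valued $f$: apply it to $\langle g,f\rangle$ for a standard Gaussian matrix $g$, and average the sixth powers over $g$.

Fix the constant $w$ in (6) by $(2/w^2)^{1/8}=1/(2C_0^2)$. In particular, $w\ge2$.

**Lemma 6.** *Let $\rho$ be as in (6), and let $\Lambda$ map $\Omega$ to symmetric $R\times R$ matrices with $0\preceq\Lambda\preceq I$. Then $T_\rho\Lambda=\Pi+\Xi$, where $\Pi$ is positive semidefinite at every point, $\Pi$ has degree at most $2d$, and $\|\Xi\|_2\le4R\,2^{-d}$.*

PROOF. Apply Lemma 5 with $p=1+1/\log_2(emQ/d)$. The $p$-th powers of the diagonal entries of $ZZ^{\mathsf T}$ sum to at most $\operatorname{tr}[(ZZ^{\mathsf T})^p]\le R$.

For $j>d$, the number of indices $\sigma$ with $|\sigma|=j$ is at most $(emQ/d)^j$. Each contributes $R$ rows to $Z$. Hölder's inequality over these rows gives

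$$w^{2j}\sum_{|\sigma|=j}\|\hat\Phi(\sigma)\|_F^2\le\big(R\,(emQ/d)^j\big)^{1-1/p}R^{1/p}\le R\,2^j.$$

Summing over $j>d$ gives $\|\Phi^{>d}\|_2^2\le R(2/w^2)^d$.

Since $\Phi\Phi^{\mathsf T}\preceq I$, we have $\|\Phi\|_F\le\sqrt R$ at every point. By (10), $\|\Phi^{\le d}\|_6\le C_0^d\sqrt R$ and $\|\Phi^{>d}\|_6\le2C_0^d\sqrt R$. Hölder's inequality now gives

$$\|\Phi^{>d}\|_4\le\|\Phi^{>d}\|_2^{1/4}\|\Phi^{>d}\|_6^{3/4}\le2\sqrt R\,C_0^d(2/w^2)^{d/8}.$$

Take $\Pi=\Phi^{\le d}(\Phi^{\le d})^{\mathsf T}$. Then $\Xi=\Phi^{>d}\Phi^{\mathsf T}+\Phi^{\le d}(\Phi^{>d})^{\mathsf T}$, and

$$\|\Xi\|_2\le\|\Phi^{>d}\|_4\big(\|\Phi\|_4+\|\Phi^{\le d}\|_4\big)\le4R\,C_0^{2d}(2/w^2)^{d/8}=4R\,2^{-d}.\qquad\square$$

We can now prove Lemma 4. If every $X_x$ is zero, there is nothing to show. Otherwise, restrict the matrices to the sum of their ranges. This does not increase $R$, and it makes their average invertible.

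Let $X^*$ maximize the determinant over the convex hull of the $X_x$. The derivative of $\ln\det$ at $X^*$ in the direction $X_x-X^*$ is nonpositive, so $\operatorname{tr}((X^*)^{-1}X_x)\le R$. Put

$$Y_x=(X^*)^{-1/2}X_x(X^*)^{-1/2},\qquad W(b)=\mathbb E_x\kappa_b(x)Y_x.$$

Then $Y_x\succeq0$ and $\|Y_x\|_F\le\operatorname{tr}Y_x\le R$. We must bound the probability that $W(b)$ has an eigenvalue below $-1$.

Let $\Lambda(b)$ be the orthogonal projection onto the span of the eigenvectors of $W(b)$ with negative eigenvalues. Apply Lemma 6 to $\Lambda$. By the definition of $\kappa_b$,

$$\mathbb E_b\,\kappa_b(x)\Lambda(b)=(T_\rho\Lambda)^{\le2d}(z(x))=\Pi(z(x))+\Xi^{\le2d}(z(x)).$$

We have $\operatorname{tr}(Y_x\Pi(z(x)))\ge0$. The function $\|\Xi^{\le2d}\|_F^2$ has degree at most $4d$, so by Lemma 3 it has the same mean at $z(x)$ as at a uniform point of $\Omega$. By the Cauchy–Schwarz inequality,

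$$\mathbb E_b\operatorname{tr}\big(W(b)\Lambda(b)\big)\ge-R\,\mathbb E_x\big\|\Xi^{\le2d}(z(x))\big\|_F\ge-R\,\|\Xi\|_2\ge-4R^22^{-d}.$$

The trace on the left is the sum of the negative eigenvalues of $W(b)$. It is never positive, and it is below $-1$ whenever $W(b)\not\succeq-I$. Markov's inequality completes the proof. $\square$
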